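# Time-Consistent Moment Constraints for Dynamic Robust Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust risk-aware reinforcement learning (RL), taking the worst case of a coherent distortion risk measure over a Wasserstein ball merely adds a constant. Coache and Jaimungal make robustness affect the policy by requiring the adversary to match the mean and variance of the cost-to-go. We ask which moments can be matched without losing monotonicity and cash additivity, the properties behind dynamic programming. We answer this question for every finite family of twice continuously differentiable moment functions and every bounded, nondecreasing, nonconstant distortion weight. If both properties hold for arbitrarily small radii, then the robust risk measure is the one obtained by matching nothing, the mean, or a single exponential moment $\mathbb E[e^{\beta Z}]$ with $\beta>0$. In particular, the mean–variance constraint is not admissible, and the exponential moment is the only admissible choice that changes decisions. We show that the resulting risk measure is never convex, compute its worst-case quantile function, and prove that it approaches the entropic risk measure, up to a constant, as the radius grows.

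## 1 Introduction

An RL agent trained on an imperfect model faces both the randomness of her costs and uncertainty about their distribution. Dynamic risk measures address the former (Ruszczyński, 2010), and robust Markov decision processes (MDPs) the latter (Iyengar, 2005; Nilim and El Ghaoui, 2005). The two can be combined by evaluating, at each period, the largest risk among distributions close to that of the cost-to-go. The centre of the uncertainty set then depends on the agent's later actions. Whether backward induction is valid depends on how the worst case responds when this centre moves.

Much is known when the centre is fixed. Bernard et al. (2024) compute worst-case distortion risk over a 2-Wasserstein ball with prescribed mean and variance. Recent work treats general distortion riskmetrics (Liu, Wang and Wang, 2026), shape constraints (Liu, Zhang and Zuo, 2026), and intersections of Bregman–Wasserstein balls (Liu, Vanduffel and Bernard, 2026). Bartl et al. (2021) derive first-order expansions in the radius, including under linear constraints.

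Our starting point is Coache and Jaimungal (2024). They observe that a plain Wasserstein ball of constant radius leaves optimal policies unchanged, even if the adversary must preserve the mean. They therefore require the adversary to preserve the variance as well. The closest structural results are due to Moresco et al. (2025), who show that order-preserving, translation-invariant uncertainty sets yield monotone, cash additive risk measures, and verify this for the plain ball. Their converse statements, developed further in Moresco et al. (2026), concern an enlarged set defined through the robust risk measure itself. They do not decide which moment constraints are admissible.

We settle that question. Our contributions are the following: (i) we prove that matching one exponential moment preserves monotonicity and cash additivity for every law-invariant monetary risk measure; (ii) we classify the admissible robustifications of each nontrivial coherent distortion risk measure with bounded weight, with no growth or invariance assumption on the moment functions; (iii) we deduce that no convex admissible robustification changes a decision; and (iv) we solve the worst-case problem for the exponential moment. We also point out that the mean–variance version is not monotone, contrary to Lemma B.3 of Coache and Jaimungal (2024).

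Exponential functions also appear in the characterizations of Kupper and Schachermayer (2009) and Marthe et al. (2023). Those works require a static criterion for the total cost to admit a recursion. No such requirement is present here, since nesting any monetary risk measure is time-consistent. Our question also differs from the Bellman closedness of Rowland et al. (2019), which the mean and variance do satisfy.

Section 2 fixes the setting. Section 3 contains the classification, Section 4 computes the worst case, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Risk Assessment

### 2.1 Robust Distortion Risk

All risk measures below are law invariant. We identify a bounded cost $Z$ with its quantile function $q\in\mathcal Q$, where $\mathcal Q$ is the set of bounded nondecreasing functions on $(0,1)$. Finitely valued costs correspond to step functions, whose values we call *atoms*. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Unlabelled integrals are over $(0,1)$.

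**Definition 2.1.** A map $R$ on $\mathcal Q$ is *monotone* if $q\le r$ implies $R(q)\le R(r)$, *cash additive* if $R(q+m)=R(q)+m$ for all $m\in\mathbb R$, and *monetary* if it is both.

Throughout, $\gamma\in\mathcal Q$ is nonnegative and nonconstant, with $\int\gamma=1$. We set
$$\rho(q)=\langle\gamma,q\rangle,\qquad \sigma=\|\gamma-1\|>0,$$
so that $\|\gamma\|^2=1+\sigma^2$. The choice $\gamma=(1-\alpha)^{-1}\mathbf 1_{(\alpha,1)}$, with $0<\alpha<1$, gives the conditional value-at-risk $\mathrm{CVaR}_\alpha$.

**Definition 2.2.** A *moment space* is a finite-dimensional subspace $V\subset C^2(\mathbb R)$ containing the constants. For a tolerance $\epsilon>0$, its uncertainty set and robust risk measure are
$$\mathcal U_V^\epsilon(q)=\Big\{y\in\mathcal Q:\ \|y-q\|\le\epsilon,\ \int f(y)=\int f(q)\ \text{ for all } f\in V\Big\},\qquad R_V^\epsilon(q)=\sup_{y\in\mathcal U_V^\epsilon(q)}\rho(y).$$

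The comonotonic coupling maximizes expected products and minimizes mean squared distance. Consequently,
$$R_V^\epsilon(q)=\sup\Big\{\mathbb E[\gamma(U)Y]:\ \mathbb E(Y-q(U))^2\le\epsilon^2,\ \mathbb Ef(Y)=\int f(q)\ \text{ for all } f\in V\Big\},\tag{2.1}$$
where $Y$ ranges over bounded random variables defined jointly with a uniform variable $U$.

### 2.2 Dynamic Risk

Consider an MDP with finite state and action spaces, periods $0,\dots,T$, and costs $c_t(s,a,s')$. Given a one-step risk measure $R$, define the value of a deterministic Markov policy $\pi$ and the Bellman iterates by
$$J_t^\pi(s)=R\big(c_t(s,\pi_t(s),s')+J^\pi_{t+1}(s')\big),\qquad B_t(s)=\min_a R\big(c_t(s,a,s')+B_{t+1}(s')\big).$$
Here $s'$ is the random next state and $J^\pi_{T+1}=B_{T+1}=0$. The following standard observation explains the role of monotonicity.

**Proposition 2.3.** *Let $R$ be cash additive. Then $B_0=\min_\pi J_0^\pi$ in every finite MDP if and only if $R$ is monotone on step functions.*

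*Proof.* Under monotonicity, backward induction gives $B_t\le J_t^\pi$, with equality for a greedy policy. Conversely, let $Z\le Z'$ be finitely valued with $R(Z)>R(Z')$. Let the first transition reveal $(Z,Z')$ at no cost, after which the agent chooses which of the two amounts to pay. Then $B_0=R(Z)+R(0)$, whereas always paying $Z'$ has the smaller value $R(Z')+R(0)$. ∎

## 3 Admissible Uncertainty Sets

### 3.1 Matching the mean and variance

By the Cauchy–Schwarz inequality, $V=\operatorname{span}\{1\}$ gives $R_V^\epsilon=\rho+\epsilon\|\gamma\|$, and $V=\operatorname{span}\{1,z\}$ gives $R_V^\epsilon=\rho+\epsilon\sigma$. The maximizers are $q+\epsilon\gamma/\|\gamma\|$ and $q+\epsilon(\gamma-1)/\sigma$. Both risk measures are monetary, and both have the same optimal policies as $\rho$.

Now take $V=\operatorname{span}\{1,z,z^2\}$, so that $R_V^\epsilon(0)=0$. Let $Z=-d<0$ with probability $p$ and $Z=0$ otherwise, and put $v=d^2p(1-p)$. The quantile function $-dp+\sqrt v\,(\gamma-1)/\sigma$ has the mean and variance of $Z$. Its squared distance from that of $Z$ is at most $2v$, because nondecreasing functions have nonnegative covariance. If $0<p<\sigma^2/(1+\sigma^2)$ and $2v\le\epsilon^2$, then
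$$R_V^\epsilon(Z)\ \ge\ d\big(\sigma\sqrt{p(1-p)}-p\big)\ >\ 0=R_V^\epsilon(0),$$
although $Z\le0$. This is the classical defect of mean–standard deviation criteria (see, e.g., Ogryczak and Ruszczyński, 1999), and no choice of $\epsilon$ removes it. By Proposition 2.3, the Bellman equation of Coache and Jaimungal (2024) can fail for this uncertainty set. The example does not affect their one-step worst-case formula.

### 3.2 Matching an exponential moment

For $\beta>0$, write $\mathcal U^\epsilon_\beta$ and $R^\epsilon_\beta$ for the objects associated with $V=\operatorname{span}\{1,e^{\beta z}\}$. The adversary must now preserve the entropic risk
$$e_\beta(q)=\beta^{-1}\log\int e^{\beta q}.$$

**Theorem 3.1.** *We have $\mathcal U^\epsilon_\beta(q+m)=\mathcal U^\epsilon_\beta(q)+m$. If $q\le r$, every $y\in\mathcal U^\epsilon_\beta(q)$ is dominated by an element of $\mathcal U^\epsilon_\beta(r)$. Hence the worst case over $\mathcal U^\epsilon_\beta$ of any law-invariant monetary risk measure is monotone and cash additive. In particular, $R^\epsilon_\beta$ is monetary.*

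*Proof.* The first claim is immediate. For the second, put $f(z)=e^{\beta z}$ and $y_1=\max(y,r)$. Let $y_0=y+r-q$ on $\{y\le q\}$ and $y_0=y_1$ elsewhere. Then $y\le y_0\le y_1$, and $|y_i-r|\le|y-q|$ for $i=0,1$. Moreover,
$$f(y_0)-f(r)\le f(y)-f(q),$$
by convexity of $f$ on $\{y\le q\}$ and by monotonicity of $f$ elsewhere. Thus $\int f(y_0)\le\int f(r)\le\int f(y_1)$, and some convex combination $\tilde y$ of $y_0$ and $y_1$ satisfies $\int f(\tilde y)=\int f(r)$. Its nondecreasing rearrangement still dominates $y$ and is no farther from $r$ than $\tilde y$ is. ∎

### 3.3 Matching general moments

Our main result says that there are no further possibilities. Its proof is in Appendix B.1.

**Theorem 3.2.** *Let $V$ be a moment space, and let $\mathcal E\subset(0,\infty)$ satisfy $\inf\mathcal E=0$. Then $R_V^\epsilon$ is monetary for every $\epsilon\in\mathcal E$ if and only if one of the following holds:*

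1. *$R_V^\epsilon=\rho+\epsilon\|\gamma\|$ for all $\epsilon\in\mathcal E$;*
2. *$R_V^\epsilon=\rho+\epsilon\sigma$ for all $\epsilon\in\mathcal E$;*
3. *there is $\beta>0$ such that $R_V^\epsilon=R^\epsilon_\beta$ for all $\epsilon\in\mathcal E$.*

*The equivalence remains true when all functionals are restricted to step functions.*

The proof first identifies the constraints that bind, since others can be met by sending a vanishing mass far away. Monotonicity then prevents a binding moment function from first decreasing and later increasing. Cash additivity forces the relevant first-order Lagrange multipliers to solve a linear differential equation with constant coefficients. Only affine functions and single exponentials meet both requirements.

**Remark 3.3.** The theorem classifies risk measures, and different moment spaces may give the same one. For example, $\operatorname{span}\{1,e^{-z}\}$ gives case 1, by Lemma A.2. Either axiom alone allows many more spaces. The proof of Theorem 3.1 gives monotonicity for any single increasing convex moment function, and every translation-invariant $V$ gives cash additivity. Finite dimension is also needed, since matching all of $C^2(\mathbb R)$ returns $\rho$.

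**Corollary 3.4.** *For all $\beta,\epsilon>0$, there are two finitely valued costs that $\rho$ and $R^\epsilon_\beta$ rank in strictly opposite orders. Moreover, $R^\epsilon_\beta-R^\epsilon_\beta(0)$ is neither convex nor positively homogeneous. Hence, if $R_V^\epsilon$ is monetary and convex for all $\epsilon\in\mathcal E$, it has the same optimal policies as $\rho$ in every finite MDP.*

*Proof.* Let $\Pi=R^\epsilon_\beta-\rho$, so that $0\le\Pi\le\epsilon\|\gamma\|$. By Jensen's inequality, every $y\in\mathcal U^\epsilon_\beta(0)$ has $\int y\le0$. Therefore $\Pi(0)\le\epsilon\sigma$.

Choose $\epsilon'<\epsilon$ with $\epsilon'\|\gamma\|>\epsilon\sigma$, and let $q_n=n\mathbf 1_{(1-1/n,1)}$. Let $y_n$ equal $\epsilon'\gamma/\|\gamma\|$ on $(0,1-1/n]$ and $n-1$ elsewhere. For large $n$ we have $\|y_n-q_n\|\le\epsilon$ and $\int e^{\beta y_n}\le\int e^{\beta q_n}$, while $\langle\gamma,y_n-q_n\rangle\to\epsilon'\|\gamma\|$. By Lemma A.1, $\Pi(q_n)>\Pi(0)$ for large $n$.

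Any sure cost $c$ with $0<c-\rho(q_n)<\Pi(q_n)-\Pi(0)$ is ranked against $q_n$ in opposite orders by the two risk measures. The function $t\mapsto\Pi(tq_n)$ is bounded on $[0,\infty)$ and larger at $1$ than at $0$, so it is not convex, and in particular not affine. This proves the second claim, and Theorem 3.2 gives the last. ∎

## 4 Worst-Case Distribution

We now evaluate $R^\epsilon_\beta$. For $\lambda,\zeta>0$, the equation $\lambda(y-z)+\zeta e^{\beta y}=w$ has the unique solution
$$Y_{\lambda,\zeta}(w,z)=z+\frac w\lambda-\frac1\beta\,W_0\Big(\frac{\beta\zeta}{\lambda}\,e^{\beta(z+w/\lambda)}\Big),$$
where $W_0$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. This solution is increasing in both $w$ and $z$. The next result is proved in Appendix B.2.

**Theorem 4.1.** *Let $y_\infty=e_\beta(q)+\beta^{-1}\log\gamma$ and $\epsilon_*=\|y_\infty-q\|\in[0,\infty]$.*

*(a) If $\epsilon<\epsilon_*$, the unique worst-case quantile function is $Y_{\lambda,\zeta}(\gamma,q)$, for some $\lambda,\zeta>0$ at which the Wasserstein and moment constraints both hold with equality.*

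*(b) If $\epsilon\ge\epsilon_*$, then $R^\epsilon_\beta(q)=e_\beta(q)+\beta^{-1}\int\gamma\log\gamma$. This is the limit of $R^\epsilon_\beta(q)$ as $\epsilon\to\infty$, even when $\epsilon_*=\infty$.*

The tolerance thus moves the agent from nested distortion risk to the exponential criterion of Howard and Matheson (1972). For CVaR, the robust risk is also a minimal expected loss, which a critic can fit from sampled costs-to-go without estimating their distribution function. Define
$$\Psi_{\lambda,\zeta}(w,z)=\max_{y\in\mathbb R}\Big\{wy-\frac\lambda2(y-z)^2-\frac\zeta\beta\big(e^{\beta y}-e^{\beta z}\big)\Big\},$$
where the maximum is attained at $Y_{\lambda,\zeta}(w,z)$.

**Corollary 4.2.** *If $\rho=\mathrm{CVaR}_\alpha$ and $\kappa=1/(1-\alpha)$, then*
$$R^\epsilon_\beta(Z)=\min_{\lambda,\zeta>0,\ t\in\mathbb R}\ \mathbb E\Big[\frac{\lambda\epsilon^2}2+(1-\alpha)t+\max\big\{\Psi_{\lambda,\zeta}(0,Z),\ \Psi_{\lambda,\zeta}(\kappa,Z)-t\big\}\Big].$$

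*Proof.* Here $\epsilon_*=\infty$. Weak duality and Theorem 4.1(a) give $R^\epsilon_\beta(q)=\min_{\lambda,\zeta>0}\{\lambda\epsilon^2/2+\int\Psi_{\lambda,\zeta}(\gamma,q)\}$. The integral equals $\mathbb E\Psi_{\lambda,\zeta}(0,Z)+\int_\alpha^1\Delta(q)$, where
$$\Delta(z)=\Psi_{\lambda,\zeta}(\kappa,z)-\Psi_{\lambda,\zeta}(0,z)=\int_0^\kappa Y_{\lambda,\zeta}(w,z)\,dw$$
is increasing. The formula of Rockafellar and Uryasev (2002) now gives $\int_\alpha^1\Delta(q)=\min_t\{(1-\alpha)t+\mathbb E(\Delta(Z)-t)_+\}$. ∎

## 5 Conclusion

We have determined which finite families of smooth moments can be matched inside a Wasserstein ball while a coherent distortion risk measure remains monetary. Apart from constant shifts, the only resulting risk measures come from one exponential moment. They support dynamic programming, affect decisions, and have explicit worst cases, but they are not convex.

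Our classification uses arbitrarily small tolerances and does not rule out further examples at an isolated tolerance. It also leaves open nonsmooth moments and nonmonotone distortion weights, although Theorem 3.1 applies to the latter. We have not studied the convergence or empirical performance of learning algorithms based on Corollary 4.2.

## Appendix A. Additional Lemmas

**Lemma A.1.** *We have*
$$R^\epsilon_\beta(q)=\sup\Big\{\langle\gamma,y\rangle:\ y\in L^2,\ \|y-q\|\le\epsilon,\ \int e^{\beta y}\le\int e^{\beta q}\Big\}.$$
*The supremum is unchanged if $y$ must be bounded and both inequalities strict. In particular, $\liminf R^\epsilon_\beta(q_n)\ge R^\epsilon_\beta(q)$ whenever $q_n\to q$ boundedly almost everywhere.*

*Proof.* If $y$ is feasible and $0<t<1$, then $(1-t)y+t(q-\epsilon/2)$ satisfies both inequalities strictly. By dominated convergence, so do its truncations at sufficiently large levels. Thus bounded, strictly feasible functions give the same supremum.

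If $y$ is bounded and feasible, some point of the segment from $y$ to $\max(y,q)$ satisfies the moment constraint with equality. This point dominates $y$ and is no farther from $q$, so (2.1) gives the formula. Finally, a function that is strictly feasible for $q$ is feasible for $q_n$ when $n$ is large. ∎

For the remaining lemmas, fix a moment space $V$ and define
$$G=\{f':f\in V\},\qquad V_+=\Big\{f\in V:\ \inf_z\frac{f(z)}{1+z^2}>-\infty\Big\},\qquad K=\overline{\{f':f\in V_+\}}\subset G.$$
Then $K$ is a closed convex cone. Choose $F=(f_1,\dots,f_k)$ in $V$ whose derivatives form a basis of $G$. Since $G$ is finite dimensional, there is a nonempty finite set $S\subset\mathbb R$ on which no nonzero element of $G$ vanishes identically. Within $G$, convergence on $S$ is equivalent to $C^1$ convergence on compact sets.

For $f\in V_+$ and a compact interval $I$, Taylor's theorem and the quadratic lower bound give $M>0$ such that
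$$f(z+d)\ge f(z)+f'(z)d-Md^2\qquad(z\in I,\ d\in\mathbb R).\tag{A.1}$$

Call $q\in\mathcal Q$ *regular* if the matrix $\int F'(q)F'(q)^\top$ is invertible. This holds whenever $q$ takes each value in $S$ on a set of positive measure. For regular $q$, the map
$$\theta\mapsto\int F\big(q+\theta\cdot F'(q)\big)\tag{A.2}$$
is a $C^1$ diffeomorphism near $\theta=0$, because this matrix is its Jacobian there.

For any $q\in\mathcal Q$, put
$$D(q)=\inf_{g\in K}\|\gamma-g(q)\|.$$
For regular $q$ there is a unique minimizer $g_q$, and the projection conditions read
$$\langle\gamma-g_q(q),\,g(q)\rangle\le0\quad\text{for all }g\in K,\qquad\text{with equality for }g=g_q.\tag{A.3}$$

Part (b) of the next lemma is a variant of the constrained sensitivity formula of Bartl et al. (2021). The cone $K$ appears because we allow moment functions of arbitrary growth.

**Lemma A.2.** *Let $\bar R^\epsilon(q)$ be the supremum of $\langle\gamma,y\rangle$ over bounded measurable $y$ such that $\|y-q\|\le\epsilon$ and $\int f(y)\le\int f(q)$ for all $f\in V$ with $f'\in K$. Then $R_V^\epsilon\le\bar R^\epsilon$. For regular $q$,*
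$$\text{(a)}\quad R_V^\epsilon(q)=\bar R^\epsilon(q),\qquad\qquad\text{(b)}\quad\lim_{\epsilon\downarrow0}\frac{R_V^\epsilon(q)-\rho(q)}{\epsilon}=D(q).$$

*Proof.* The inequality is clear. For (a), let $v(e,m)$ be the supremum of $\mathbb E[\gamma(U)Y]$ over bounded $Y$ with $\mathbb E(Y-q(U))^2\le e$ and $\mathbb EF(Y)=m$. Mixing with an independent coin shows that $v$ is concave. It is at most $\rho(q)+\|\gamma\|\sqrt e$, and by (A.2) it is finite near $(\epsilon^2,\int F(q))$. A supergradient at this point gives $\lambda\ge0$ and $f\in V$ such that every bounded $Y$ satisfies
$$\mathbb E[\gamma(U)Y]\le R_V^\epsilon(q)+\lambda\big(\mathbb E(Y-q(U))^2-\epsilon^2\big)+\mathbb Ef(Y)-\int f(q).$$
Taking $Y$ constant shows that $f\in V_+$. Taking $Y=y(U)$ then gives $\bar R^\epsilon(q)\le R_V^\epsilon(q)$.

For (b), let $y\in\mathcal U_V^\epsilon(q)$ and $f\in V_+$. By (A.1), $\langle f'(q),y-q\rangle\le M\epsilon^2$, whence
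$$\langle\gamma,y-q\rangle\le\epsilon\|\gamma-f'(q)\|+M\epsilon^2.$$
The upper limit is therefore at most $D(q)$.

For the lower limit, put $h=\gamma-g_q(q)$. We may assume $h\ne0$. The implicit function theorem gives $\theta(t)=o(t)$ such that $y_t=q+th+\theta(t)\cdot F'(q)$ satisfies
$$\int F(y_t)=\int F(q)+t\int hF'(q).$$
By (A.3), $y_t$ meets the moment inequalities defining $\bar R^\epsilon$ for small $t>0$, and $\langle\gamma,y_t-q\rangle=t\|h\|^2+o(t)$. Since $\|y_t-q\|=t\|h\|+o(t)$, part (a) shows that the lower limit is at least $\|h\|=D(q)$. ∎

Part (b) below is an envelope argument in the style of Danskin (1966).

**Lemma A.3.** *Let $q_t\to q$ boundedly almost everywhere as $t\to0$.*

*(a) If $q$ is regular, then $q_t$ is regular for small $t$, $g_{q_t}\to g_q$, and $D(q_t)\to D(q)$.*

*(b) Suppose that $q$ is regular and that $\|\gamma-g(q_t)\|^2=\|\gamma-g(q)\|^2+t\ell(g)+o(t)$ uniformly on bounded subsets of $G$, with $\ell$ continuous. Then $D(q_t)^2=D(q)^2+t\ell(g_q)+o(t)$.*

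*(c) If $q$ is any step function and the measure of $\{q_t\ne q\}$ tends to zero, then $D(q_t)\to D(q)$.*

*Proof.* (a) The coefficients of the quadratic objective converge, and its limiting Hessian is positive definite. The minimizers are therefore bounded, and every cluster point equals $g_q$.

(b) Evaluate the expansion at $g_q$ for the upper bound and at $g_{q_t}$ for the lower bound, and use (a).

(c) Testing with a fixed $g$ gives $\limsup D(q_t)\le D(q)$. Conversely, choose $g_t\in K$ with $\|\gamma-g_t(q_t)\|=D(q_t)+o(1)$. We have $D\le\|\gamma\|$, and $q_t$ takes each atom of $q$ on a set of measure bounded away from zero. The values of $g_t$ at these atoms are thus bounded, and $D(q)^2\le\|\gamma-g_t(q)\|^2\le D(q_t)^2+o(1)$. ∎

The last lemma starts from the classical link between translation invariance and exponential polynomials (see Anselone and Korevaar, 1964).

**Lemma A.4.** *Suppose that*
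$$g\in K\ \text{ and }\ g(x)<0\quad\Longrightarrow\quad g<0\ \text{ on }[x,\infty).\tag{N}$$
*Then $e^{bz}\in G$ for at most one real $b$. Moreover, if $g\in K\setminus\{0\}$ and $g(\cdot+m)\in G$ for all small $|m|$, then $g(z)=ce^{bz}$ for some $b,c\in\mathbb R$.*

*Proof.* Consider the functions
$$ze^{bz},\qquad e^{b'z}-e^{bz}\quad(b<b'),\qquad \frac{d}{dz}\big[e^{bz}(1-\cos\omega z)\big]\quad(\omega\neq0).\tag{A.4}$$
Each has an antiderivative that is bounded below, so it lies in $K$ if it lies in $G$. Each also changes sign from negative to positive at zero. By (N), none belongs to $G$. This proves the first claim.

Let $H$ be the space of all $w\in G$ such that $w(\cdot+m)\in G$ for all sufficiently small $|m|$. Since $G$ is closed under pointwise limits, difference quotients show that $H$ is closed under differentiation. Hence $g$ is smooth, and $P(d/dz)g=0$ for a nonzero real polynomial $P$, which we take of least degree. The derivatives of $g$ span all real solutions of this equation, so all these solutions lie in $G$. Also, $g(z)=\sum_rp_r(z)e^{rz}$, where $r$ runs over the roots of $P$ and every polynomial $p_r$ is nonzero.

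By (A.4), $P$ has at most one real root. Such a root is simple and is not the real part of a nonreal root. If $P$ has a nonreal root, then either the largest or the smallest real part of a root, say $\tau$, is attained only by nonreal roots. At the corresponding end of the real line,
$$g(z)=z^je^{\tau z}\big(\phi(z)+o(1)\big),$$
where $j\ge0$ and $\phi\ne0$ is a finite sum of sines and cosines of nonzero frequencies. The bounded function $\phi$ has long-run mean zero and positive long-run mean square. Thus $\liminf\phi<0<\limsup\phi$ at both ends. It follows that $g$ changes sign infinitely often, contradicting (N). Hence $P$ has degree one. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

The three listed families are monetary, by Section 3.1 and Theorem 3.1. Conversely, assume that $R^\epsilon:=R_V^\epsilon$ is monetary for every $\epsilon\in\mathcal E$. Steps 1–5 use this assumption only on step functions, and show that one of the following holds:

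- (I) every element of $K$ is nonpositive;
- (II) $K$ is the set of constant functions;
- (III) $K=\{ce^{\beta z}:c\ge0\}$ for some $\beta>0$.

**Step 1: $D$ is translation invariant.** Let $q$ be a step function and $m\in\mathbb R$. If $q$ and $q+m$ are regular, cash additivity and Lemma A.2(b) give
$$D(q+m)=D(q).\tag{B.1}$$
Otherwise, mix the law of $q$ with a vanishing amount of the uniform law on $S\cup(S-m)$ and apply Lemma A.3(c). Thus (B.1) holds for all step functions.

For a constant $x$, we have $\|\gamma-g(x)\|^2=\sigma^2+(1-g(x))^2$. Hence $D(x)=\sigma$ if some $g\in K$ is positive at $x$, and $D(x)=\|\gamma\|$ otherwise. By (B.1), either (I) holds or
$$\text{for every }x\in\mathbb R,\quad D(x)=\sigma\ \text{ and some }g\in K\text{ is positive at }x.\tag{B.2}$$
We assume (B.2) in Steps 2–5.

**Step 2: monotonicity implies (N).** We first show that
$$\liminf_{\epsilon\downarrow0,\ \epsilon\in\mathcal E}\ R^\epsilon(0)/\epsilon\ \ge\ \sigma.\tag{B.3}$$
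Fix $x>\max S$ and $\eta\in(0,1)$. Let $q_S$ be the quantile function of the uniform law on $S$. Put $\delta=\eta\epsilon/\sigma$ and $p=\delta^{3/2}$. Using a coin independent of $U$, set
$$(Z,Y)=\begin{cases}\big(x,\ x+\delta(\gamma(U)-1)\big)&\text{with probability }1-p,\\[2pt] \big(q_S(U),\ q_S(U)+\theta\cdot F'(q_S(U))\big)&\text{with probability }p.\end{cases}$$
Since $\gamma(U)-1$ has mean zero, the first branch contributes $O(\delta^2)$ to $\mathbb EF(Y)-\mathbb EF(Z)$. By (A.2), we can cancel this contribution with $\theta=O(\delta^2/p)=O(\delta^{1/2})$. For small $\epsilon$, we then have
$$\mathbb E(Y-Z)^2\le\delta^2\sigma^2+O(\delta^{5/2})\le\epsilon^2,\qquad \rho(Y)\ge\mathbb E[\gamma(U)Y]=x+\delta\sigma^2+O(p).$$
As $Z\le x$, it follows that $x+R^\epsilon(0)=R^\epsilon(x)\ge R^\epsilon(Z)\ge x+\eta\sigma\epsilon-o(\epsilon)$. Letting $\eta\uparrow1$ proves (B.3).

Suppose now that (N) fails. Then some $g\in K$ vanishes at a point $x_0$ and is negative immediately to its left. Choose $g_1\in K$ positive at $x_0$. By the mean value theorem, there is a point $x'$ just to the left of $x_0$ at which $g_1>0$, $g/g_1=-t<0$, and $(g/g_1)'>0$. The function $g+tg_1\in K$ vanishes at $x'$ and has positive derivative there. Approximating it in $C^1$ near $x'$, we obtain $f\in V_+$ and a point $x_*$ with
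$$f'(x_*)=0<f''(x_*).$$
By (B.2), there is also $\tilde f\in V_+$ with $\tilde f'(x_*)>0$.

Let $Y=x_*+X$ be feasible in (2.1) for the constant cost $x_*$. Applying (A.1) to $\tilde f$ gives $\mathbb EX\le C\epsilon^2$, with $C$ independent of $X$ and $\epsilon$. There are $c,r,M>0$ such that $f(x_*+d)-f(x_*)$ is at least $cd^2$ for $|d|\le r$, and at least $-Md^2$ for all $d$. The constraints $\mathbb Ef(Y)=f(x_*)$ and $\mathbb EX^2\le\epsilon^2$ therefore yield
$$\mathbb E\big[X^2\mathbf 1_{\{|X|\le r\}}\big]\le\frac{M}{M+c}\,\epsilon^2,\qquad \mathbb E\big[|X|\mathbf 1_{\{|X|>r\}}\big]\le\frac{\epsilon^2}r.$$
Writing $\gamma=1+(\gamma-1)$, we obtain
$$\mathbb E[\gamma(U)X]\le C\epsilon^2+\sigma\epsilon\sqrt{\frac M{M+c}}+\|\gamma-1\|_\infty\frac{\epsilon^2}{r}.$$
The right side bounds $R^\epsilon(x_*)-x_*=R^\epsilon(0)$, contradicting (B.3). Thus (N) holds.

**Step 3: cash additivity produces exponentials.** Let $q$ be a regular step function, equal to $x_j$ on $(u_{j-1},u_j)$, where $x_1<\dots<x_n$ and $0=u_0<\dots<u_n=1$. Put $\gamma_0=\gamma(0+)$ and $\gamma_j=\gamma(u_j-)$ for $j\ge1$. Call the atom $x_j$ *active* if
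$$\gamma_{j-1}\ne\gamma_j\qquad\text{and}\qquad g_q'(x_j)\ne0.$$
We claim that if $q$ has an active atom, then $g_q(z)=ce^{\beta z}$ with $c>0$ and $\beta\ne0$.

By Lemma A.3(a), $q+m$ is regular for $m$ in an interval around zero. On this interval, $g^m(z):=g_{q+m}(z+m)$ is continuous in $m$ for every $z$. Write $g=g^0$. Cover the line by the intervals
$$I_0=(-\infty,x_1],\qquad I_j=[x_j,x_{j+1}]\quad(1\le j<n),\qquad I_n=[x_n,\infty).$$

For $j\ge1$ and $z\in I_j$, let $q_t$ be obtained by changing $q$ to $z$ on $(u_j-t,u_j)$. For small $t>0$, this is again a nondecreasing step function. Lemma A.3(b) gives
$$D(q_t+m)^2=D(q+m)^2+t\Big[\big(g^m(z)-\gamma_j\big)^2-\big(g^m(x_j)-\gamma_j\big)^2\Big]+o(t).$$
For $j=0$, change $q$ on $(0,t)$ instead. The same formula holds with $x_1$ in place of $x_j$. By (B.1), the bracket does not depend on $m$. Therefore
$$(g^m-\gamma_j)^2-(g-\gamma_j)^2\quad\text{is constant on }I_j,\qquad j=0,\dots,n.\tag{B.4}$$

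Let $x_j$ be active. Differentiating (B.4) on both sides of $x_j$ gives
$$\big(g^m(x_j)-\gamma_i\big)\,(g^m)'(x_j)=\big(g(x_j)-\gamma_i\big)\,g'(x_j),\qquad i=j-1,\,j.$$
Subtracting the two equations yields $(g^m)'(x_j)=g'(x_j)\ne0$. Hence $g^m(x_j)=g(x_j)$ for all $m$ in our interval.

Whenever $g^m=g$ at an endpoint of some $I_i$ for all these $m$, the constant in (B.4) vanishes on $I_i$. For each $z\in I_i$, the continuous function $m\mapsto g^m(z)$ then takes values in the finite set $\{g(z),\,2\gamma_i-g(z)\}$, so it equals $g(z)$. Starting at $x_j$ and moving through adjacent intervals, we obtain $g^m=g$ on $\mathbb R$.

Thus $g(\cdot-m)=g_{q+m}\in G$ for small $|m|$, and Lemma A.4 gives $g(z)=ce^{\beta z}$. We have $c\beta\ne0$ because $g'(x_j)\ne0$. Finally, $c>0$ because $\langle\gamma,g(q)\rangle=\|g(q)\|^2>0$ by (A.3).

For the next two steps, given $u\in(0,1)$ and $x\le y$, let $q_{x,y}$ equal $x$ on $(0,u)$ and $y$ on $(u,1)$. Let $\gamma_-$ and $\gamma_+$ be the averages of $\gamma$ over these two intervals. Then $0\le\gamma_-<1<\gamma_+$ and $u\gamma_-+(1-u)\gamma_+=1$.

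**Step 4: if no regular step function has an active atom, then (II) holds.** Choose $u$ with $\gamma(u-)<\gamma(1-)$, and take $x>\max S$. For $0<p<u$, replace $q_{x,y}$ on $(0,p)$ by $q_S(\cdot/p)$. Call the resulting regular step function $q^p_{x,y}$.

For $y>x$, its largest atom is not active, so its minimizer has derivative zero at $y$. Apply Lemma A.3(b) to a change in $y$, for which $\ell(g)=2g'(y)\int_u^1(g(y)-\gamma)$. It shows that $y\mapsto D(q^p_{x,y})^2$ has derivative zero on $(x,\infty)$. This function is continuous at $y=x$, and hence constant. Letting $p\downarrow0$ and using Lemma A.3(c), (B.1) and (B.2), we get
$$D(q_{x,y})=\sigma\qquad\text{for all real }x<y.\tag{B.5}$$

Write $\|\gamma-g(q_{x,y})\|^2=N(g(x),g(y))$, where
$$N(s,t)=\text{const}+u(s-\gamma_-)^2+(1-u)(t-\gamma_+)^2.$$
We have $N(1,1)=\sigma^2$, and $N(1,t)<\sigma^2$ for $t>1$ close to $1$. Suppose that $g\in K$ and $g(y)>\max(g(x),0)$ for some $x<y$. The intermediate value theorem gives such a $t$ and a point $x'\in(x,y)$ with $g(x')=g(y)/t$. Then $g/g(x')\in K$ contradicts (B.5) for $q_{x',y}$. Hence
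$$g(y)\le\max(g(x),0)\qquad(g\in K,\ x<y).\tag{B.6}$$

On $\{t\le s\}$, the unique minimizer of $N$ is $(1,1)$. On $\{t\le0\}$, it is $(\gamma_-,0)$, which also lies in $\{t\le s\}$. Thus $(1,1)$ is the unique minimizer on the union of these half-planes. By (B.5) and (B.6), for any $x<y$ there are $g_n\in K$ with $g_n(x)\to1$ and $g_n(y)\to1$. For large $n$, (B.6) gives $g_n(y)\le g_n\le g_n(x)$ on $[x,y]$.

If $[x,y]\supset S$, the sequence $g_n$ therefore converges to an element of $K$ that equals $1$ on $[x,y]$. This element is determined by its values on $S$, so it does not depend on the interval. Hence $1\in K$.

Applying (B.6) to $g+M$ for large $M$ shows that every $g\in K$ is nonincreasing. The antiderivatives of $-g$ are then convex and belong to $V_+$. Thus $-g\in K$ is also nonincreasing, and $g$ is constant. This proves (II).

**Step 5: if some regular step function has an active atom, then (III) holds.** By Step 3, its minimizer is a positive multiple of $e^{\beta z}$, with $\beta\ne0$. In particular, $e^{\beta z}\in K$, so (A.3) shows that $g_q\ne0$ for every regular $q$.

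Join this step function to any other regular step function by mixtures of their laws. These mixtures are regular, their atoms lie in a fixed finite set, and their minimizers vary continuously. Consider the set of mixing parameters at which the minimizer is a positive multiple of $e^{\beta z}$. It is nonempty, and it is closed because minimizers are never zero.

This set is also open. Near any of its points, the derivative of the minimizer is nonzero at all atoms, and $\gamma(0+)<\gamma(1-)$ then ensures an active atom. Step 3 makes the minimizer a positive exponential, and Lemma A.4 forces its exponent to be $\beta$. By connectedness, every regular step function satisfies
$$g_q(z)=c(q)e^{\beta z},\qquad c(q)=\frac{\langle\gamma,e^{\beta q}\rangle}{\|e^{\beta q}\|^2}.$$

By (A.3), $\langle\gamma-c(q)e^{\beta q},g(q)\rangle\le0$ for all $g\in K$. Adding a vanishing mass on $S$ extends this inequality to all step functions. Choose $u$ with $\gamma_->0$, and put $h(z)=e^{-\beta z}g(z)$, $A=e^{\beta x}$ and $B=e^{\beta y}$. For $q=q_{x,y}$, the inequality reads
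$$\frac{u(1-u)AB}{uA^2+(1-u)B^2}\,\big(\gamma_+A-\gamma_-B\big)\big(h(y)-h(x)\big)\le0.\tag{B.7}$$
The factor $\gamma_+A-\gamma_-B$ is positive when $y-x$ is small. Therefore $h$ is nonincreasing for every $g\in K$.

Suppose that $\beta<0$. By (B.2), there is $f\in V_+$ with $f'(0)>0$. Then $f'(z)\ge f'(0)e^{\beta z}$ for $z<0$, so $f(z)\to-\infty$ exponentially fast as $z\to-\infty$. This contradicts $f\in V_+$. Hence $\beta>0$.

Now $\gamma_+A-\gamma_-B$ is negative when $y-x$ is large, and (B.7) gives $h(y)\ge h(x)$ for all such pairs. A nonincreasing function with this property is constant. This proves (III).

**Step 6: identification of the risk measure.** We compute the functional $\bar R^\epsilon$ of Lemma A.2 in each case.

- In case (I), all its moment functions are nonincreasing. The function $q+\epsilon\gamma/\|\gamma\|$ is then feasible, and $\bar R^\epsilon=\rho+\epsilon\|\gamma\|$.
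- In case (II), its moment constraints say $\int y=\int q$, so $\bar R^\epsilon=\rho+\epsilon\sigma$.
- In case (III), Lemma A.1 gives $\bar R^\epsilon=R^\epsilon_\beta$.

In each case, $\bar R^\epsilon$ is cash additive and lower semicontinuous under bounded almost everywhere convergence.

Let $\epsilon\in\mathcal E$ and $q\in\mathcal Q$. To prove $R^\epsilon(q)=\bar R^\epsilon(q)$, we may assume by cash additivity that $q>\max S$. Replace $q$ on $(0,p)$ by $q_S(\cdot/p)$. The resulting function $q^p\le q$ is regular, and it is a step function whenever $q$ is. Monotonicity and Lemma A.2 give
$$\bar R^\epsilon(q)\ \ge\ R^\epsilon(q)\ \ge\ R^\epsilon(q^p)=\bar R^\epsilon(q^p).$$
Letting $p\downarrow0$ proves both versions of the theorem. ∎

### B.2 Proof of Theorem 4.1

The feasible set in Lemma A.1 is convex and bounded in $L^2$, and it is closed by Fatou's lemma. It is therefore weakly compact, and a maximizer $y^*$ exists. The point $q-\epsilon/2$ is strictly feasible. The Lagrange multiplier theorem for convex programs thus gives $\lambda,\zeta\ge0$, with complementary slackness, such that every optimizer maximizes
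$$\int\Big[\gamma y-\frac\lambda2(y-q)^2-\frac\zeta\beta\big(e^{\beta y}-e^{\beta q}\big)\Big]$$
over $\{y\in L^2:\int e^{\beta y}<\infty\}$. Differentiating in bounded directions yields
$$\gamma=\lambda(y^*-q)+\zeta e^{\beta y^*}\quad\text{almost everywhere}.$$

If $\zeta=0$, then $\lambda>0$ and $y^*=q+\gamma/\lambda$, which violates the moment inequality. Thus $\zeta>0$, and the moment constraint holds with equality. If $\lambda=0$, this equality gives $y^*=y_\infty$, so $\epsilon\ge\epsilon_*$.

For $\epsilon<\epsilon_*$, we therefore have $\lambda>0$. The Wasserstein constraint binds, and $y^*=Y_{\lambda,\zeta}(\gamma,q)$ is the only optimizer. It is bounded and nondecreasing, so it belongs to $\mathcal U^\epsilon_\beta(q)$. This proves (a).

For (b), Jensen's inequality gives, for every feasible $y$,
$$\beta\langle\gamma,y\rangle-\int\gamma\log\gamma=\int_{\{\gamma>0\}}\gamma\log\frac{e^{\beta y}}\gamma\ \le\ \log\int e^{\beta y}\ \le\ \beta\,e_\beta(q).$$
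If $\epsilon\ge\epsilon_*$, then $y_\infty$ is feasible in Lemma A.1 and attains this bound. In general, for fixed $\delta\in(0,1)$, the function $e_\beta(q)+\beta^{-1}\log\big((1-\delta)\gamma+\delta\big)$ belongs to $\mathcal U^\epsilon_\beta(q)$ for all large $\epsilon$. Letting first $\epsilon\to\infty$ and then $\delta\downarrow0$ gives the stated limit. ∎
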